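# A Short Convergence Proof for Proximal Dogleg Majorization with Extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the PDOME algorithm of Zhao, Wang, Ding and Peng, which minimizes a convex quadratic plus a nonconvex nonsmooth function. Their main theorem asserts that, under the Kurdyka–Łojasiewicz (KL) property, the whole sequence converges to a critical point at a rate determined by the KL exponent. Its proof rests on a sufficient decrease condition, a relative error condition and several conditions on the parameters. We give a short, self-contained proof of all its conclusions from sufficient decrease alone, with the KL property required only of the objective at one cluster point. We verify sufficient decrease under an explicit bound on the extrapolation coefficient. It cannot be verified on the whole original parameter range: on a planar problem with admissible parameters, PDOME has an orbit of period six. The theorem is therefore false if it is read with no decrease condition.

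## 1 Introduction

We study the composite problem

$$\min_{x\in\mathbb R^n} Q(x):=s(x)+r(x),\tag{1}$$

in which $s$ is a convex quadratic, $r:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous, and $Q$ is bounded below. The function $r$ need not be convex. It is accessed through

$$\operatorname{prox}_{tr}(w):=\arg\min_z\Big\{r(z)+\frac1{2t}\|z-w\|^2\Big\}.$$

Sparse least squares with an $\ell_0$ or $\ell_{1/2}$ penalty is the standard example.

The proximal dogleg opportunistic majorization (PDOM) method of Zhou and Dai [3] takes a proximal step along a combination of the gradient and Newton directions. It keeps the result unless a proximal gradient (PG) step does better. Zhao, Wang, Ding and Peng [1] added extrapolation and a second line search test, obtaining PDOME. Their main result [1, Theorem 3.6] gives convergence of the whole sequence and three regimes for the rate.

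That analysis follows the abstract descent theory of [4, 5] through three conditions $\mathbf H_1$–$\mathbf H_3$. The first is sufficient decrease of a Lyapunov function $H_\delta$. To bound a subgradient at the iterates, the analysis also needs a bounded ratio of consecutive step lengths and control of the mismatch between the true and the projected gradient.

The closest later work, by Zhao, Wang, Yuan and Peng [2], treats a Bregman variant. It proves sufficient decrease under a problem-dependent bound on the extrapolation coefficient, and shows that cluster points are critical. Its results on the whole sequence retain the assumptions on step ratios and mismatches, as Table 1 shows.

**Table 1.** What is used, besides sufficient decrease, to obtain convergence and rates.

| Analysis | Bounded step ratio | Condition on the gradient mismatch | KL property required of |
|---|---|---|---|
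| PDOME [1] | Yes | Yes | $H_\delta$, on the cluster set |
| Bregman variant [2] | Yes | Yes | the Lyapunov function |
| This paper | No | No | $Q$, at one cluster point |

Our contributions are the following.

- **A short proof.** We derive every conclusion of [1, Theorem 3.6] from a decrease condition (D) that is implied by $\mathbf H_1$. The value of $Q$ at the PG point is squeezed between nearby Lyapunov values, so the decrease over two iterations controls every quantity needed. One inequality then gives both finite length and the rates. We use no abstract convergence theorem, no uniformized KL property and no subgradient at the dogleg point.
- **The exact status of the hypothesis.** In [1], $\mathbf H_1$ is presented as a consequence of the algorithm. Section 4 shows that it is not, and that the theorem fails without it. So we do not prove the theorem for every sequence in the original parameter range, and no proof of that statement exists. We prove it for every sequence that satisfies $\mathbf H_1$, and for every sequence generated with parameters satisfying (8). Condition (8) allows the whole original range of extrapolation coefficients when the damping factor $\gamma$ is close enough to $1$.

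Several ingredients are known. Applying the KL inequality at a PG point instead of the iterate appears in Li and Lin [7] and Bonettini et al. [8]; see [9] for an abstract inertial framework. The Lyapunov function is of the type used for iPiano [6], and a two-iteration recurrence for an inertial method appears in [12]. Pairing the desingularizing function with $\sqrt t$ occurs in [5] and is related to the exponent calculus of [10]. The final telescoping is Łojasiewicz's argument, in the discrete form of [11]. Lemma 3.1 and Theorem 3.1 are Euclidean counterparts of results in [2], and we prove them in full.

Section 2 collects definitions and two one-step estimates. Section 3 recalls the algorithm and proves convergence. Section 4 gives the periodic example, and Section 5 concludes.

## 2 Preliminaries

Write $M=\nabla^2s\succeq0$ and $L=\lambda_{\max}(M)$, and let $\|x\|_B^2=x^TBx$. Fix $\eta\in(0,1/L)$ and $\gamma\in(0,1)$, and put $\beta:=1/\eta-L>0$.

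We denote the limiting subdifferential by $\partial$ and call $x$ *critical* if $0\in\partial Q(x)$. We use three basic facts [13, Chapters 8 and 10]:

- $0\in\partial f(x)$ at a minimizer $x$ of $f$.
- $\partial(f+h)=\partial f+\nabla h$ when $h$ is $C^1$.
- If $z^j\to z$, $f(z^j)\to f(z)$ and $\operatorname{dist}(0,\partial f(z^j))\to0$, then $0\in\partial f(z)$.

**Definition 2.1** (KL property [4]). A proper lower semicontinuous function $f$ has the *KL property* at $x^\star\in\operatorname{dom}\partial f$ if there are $\rho,\nu>0$ and a continuous concave function $\varphi:[0,\nu)\to[0,\infty)$, of class $C^1$ on $(0,\nu)$ with $\varphi(0)=0$ and $\varphi'>0$, such that

$$\varphi'\big(f(z)-f(x^\star)\big)\operatorname{dist}(0,\partial f(z))\ge1\tag{2}$$

whenever $\|z-x^\star\|<\rho$ and $0<f(z)-f(x^\star)<\nu$. As in [1, Theorem 3.6], the *exponent* is $\theta\in(0,1]$ if one can take $\varphi(t)=\frac C\theta t^\theta$.

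**Remark 2.1.** In [1] the KL property is assumed for the Lyapunov function. With both arguments displayed, this is $H_\delta(x,w)=Q(x)+\delta\|x-w\|^2$, where $\delta>0$. We have $H_\delta(x,x)=Q(x)$ and $\partial H_\delta(x,x)=\partial Q(x)\times\{0\}$. Hence the KL property of $H_\delta$ at $(x^\star,x^\star)$ implies that of $Q$ at $x^\star$, with the same $\varphi$. The two notions of criticality also agree.

### 2.1 The PG Step as a Majorization Step

**Lemma 2.1.** *If $v\in\operatorname{prox}_{\eta r}(y-\eta\nabla s(y))$, then for every $z$,*

$$Q(v)+\frac\beta2\|v-y\|^2\le Q(z)+\frac1{2\eta}\|z-y\|^2,\qquad \operatorname{dist}(0,\partial Q(v))\le\frac1\eta\|v-y\|.\tag{3}$$

*Proof.* Let $B=I/\eta-M$, so that $\beta I\preceq B\preceq I/\eta$. Since $s$ is quadratic,

$$s(y)+\langle\nabla s(y),z-y\rangle+\frac1{2\eta}\|z-y\|^2=s(z)+\frac12\|z-y\|_B^2 .$$

Thus $v$ minimizes $Q+\frac12\|\cdot-y\|_B^2$. This gives the first inequality. It also gives $B(y-v)\in\partial Q(v)$, and hence the second. ∎

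### 2.2 The Hybrid Direction and Its Surrogate

Let $N\succ0$ be the matrix used in the Newton step. It is $M^{-1}$, or $(M+\epsilon I)^{-1}$ if $M$ is singular. At a point $y$ with $g:=\nabla s(y)\ne0$, and for $\mu\in[1,2]$, define

$$P_\mu=(2-\mu)\eta I+(\mu-1)N,\qquad d(\mu)=-P_\mu g,\qquad \eta_\mu=-\frac{\|d(\mu)\|^2}{\langle g,d(\mu)\rangle},\qquad g_\mu=-\frac{d(\mu)}{\eta_\mu}.$$

The vector $g_\mu$ is the orthogonal projection of $g$ onto the line spanned by $d(\mu)$. The surrogate is

$$m_\mu(z;y)=s(y)+\langle g_\mu,z-y\rangle+\frac1{2\eta_\mu}\|z-y\|^2 .$$

Let $[\eta_-,\eta_+]$ be the smallest interval containing $\eta$ and the eigenvalues of $N$. The number $\eta_\mu=g^TP_\mu^2g/g^TP_\mu g$ is a weighted mean of the eigenvalues of $P_\mu$, so

$$0<\eta_-\le\eta_\mu\le\eta_+ .\tag{4}$$

The next estimate is also the opening computation in the proof of [1, Lemma 3.7].

**Lemma 2.2.** *Suppose that $u\in\operatorname{prox}_{\gamma\eta_\mu r}(y+\gamma d(\mu))$ and $x\in\mathbb R^n$ satisfy*

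$$s(u)\le m_\mu(u;y),\qquad\langle g_\mu-g,\,x-y\rangle\le0.\tag{5}$$

*Then*

$$Q(u)+\frac{1-\gamma}{2\gamma\eta_\mu}\|u-y\|^2\le Q(x)+\frac1{2\gamma\eta_\mu}\|x-y\|^2.\tag{6}$$

*Proof.* The point $u$ minimizes

$$F(z)=r(z)+s(y)+\langle g_\mu,z-y\rangle+\frac1{2\gamma\eta_\mu}\|z-y\|^2 .$$

By the first test, the left side of (6) is at most $F(u)$. By the second test and the convexity of $s$, we have $s(y)+\langle g_\mu,x-y\rangle\le s(x)$. So $F(x)$ is at most the right side. ∎

## 3 Main Results

### 3.1 The Algorithm and Sufficient Decrease

Put $\Delta_k:=x^k-x^{k-1}$.

> **Algorithm 1** (PDOME [1, Algorithm 2]). Choose $x^{-1}=x^0$ and $\zeta\in[0,1)$. For $k=0,1,\dots$:
>
> 1. Set $y^k=x^k+\zeta\Delta_k$.
> 2. Find the largest $\mu=\mu^k\in\{1+2^{-i}:i\in\mathbb N\}$ whose candidate $u^{k+1}\in\operatorname{prox}_{\gamma\eta_\mu r}(y^k+\gamma d(\mu))$ passes (5) with $x=x^k$ and $y=y^k$.
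> 3. Compute $v^{k+1}\in\operatorname{prox}_{\eta r}(y^k-\eta\nabla s(y^k))$.
> 4. Set $x^{k+1}=u^{k+1}$ if $Q(u^{k+1})\le Q(v^{k+1})$, and $x^{k+1}=v^{k+1}$ otherwise.

The range prescribed in [1] is $0<\zeta<\frac{1-\gamma}{2-\gamma}$. We study the infinite sequence, with no stopping test. If $\nabla s(y^k)=0$ or no $\mu$ is accepted, we set $x^{k+1}=v^{k+1}$, as in [2]. Note that $Q(x^k)$ is finite for $k\ge1$.

Our decrease condition is the following.

**(D)** *There are $c>0$ and a bounded sequence $\delta_k\ge0$ such that $E_k:=Q(x^k)+\delta_k\|\Delta_k\|^2$ satisfies*

$$E_{k+1}+c\|\Delta_{k+1}\|^2\le E_k\qquad(k\ge1).\tag{7}$$

By (4), condition $\mathbf H_1$ of [1] implies (D), with

$$\delta_k=\frac{\zeta}{2\gamma\eta_{\mu^k}},\qquad c=\frac{1-\gamma-\zeta(2-\gamma)}{2\gamma\eta_+}.$$

Condition (D) can also be secured in advance, by a bound of the same form as [2, (3.23)].

**Lemma 3.1.** *Let $a=\min\big\{\frac{1-\gamma}{2\gamma\eta_+},\frac\beta2\big\}$ and $b=\frac1{2\gamma\eta_-}$. If*

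$$\frac{\zeta}{1-\zeta}<\sqrt{\frac ab},\tag{8}$$

*then every sequence generated by Algorithm 1 satisfies (D).*

*Proof.* Whichever candidate is selected, (3) or (6) gives

$$Q(x^{k+1})+a\|x^{k+1}-y^k\|^2\le Q(x^k)+b\|x^k-y^k\|^2.\tag{9}$$

Since $\Delta_{k+1}=\zeta\Delta_k+(x^{k+1}-y^k)$, convexity of $\|\cdot\|^2$ yields

$$\|\Delta_{k+1}\|^2\le\zeta\|\Delta_k\|^2+\frac1{1-\zeta}\|x^{k+1}-y^k\|^2 .$$

Multiply this by $a(1-\zeta)$ and add (9). The result is (7), with $\delta_k\equiv b\zeta^2+a\zeta(1-\zeta)$ and $c=a(1-\zeta)^2-b\zeta^2>0$. ∎

**Remark 3.1.** The range in [1] can be written as $0<\zeta/(1-\zeta)<1-\gamma$, while

$$\frac ab=\min\Big\{(1-\gamma)\frac{\eta_-}{\eta_+},\ \gamma\beta\eta_-\Big\}.$$

So (8) holds throughout that range if $1-\gamma\le\eta_-/\eta_+$ and $(1-\gamma)^2\le\gamma\beta\eta_-$. For each problem and each $\eta$, this is true for all $\gamma$ sufficiently close to $1$.

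### 3.2 Convergence and Convergence Rate Analysis

Throughout this subsection, $\{x^k\}$ is generated by Algorithm 1 and satisfies (D). Since $Q$ is bounded below, $E_k$ decreases to a finite limit $E_\infty$. For $k\ge2$ define

$$R_k:=\frac{E_{k-1}+E_k}{2}-E_\infty,\qquad \sigma_k:=\sqrt{R_k-R_{k+1}}=\sqrt{\frac{E_{k-1}-E_{k+1}}2}.$$

Then $R_k\downarrow0$ and $\sigma_k^2\le R_k$.

**Lemma 3.2.** *There is $K>0$ such that, for all $k\ge2$,*

$$\|\Delta_k\|+\|\Delta_{k+1}\|+\|v^{k+1}-x^k\|+\operatorname{dist}(0,\partial Q(v^{k+1}))\le K\sigma_k,\tag{10}$$

$$|Q(z)-E_\infty-R_k|\le K\sigma_k^2\qquad\text{for } z\in\{x^k,v^{k+1}\}.\tag{11}$$

*Proof.* All implied constants below are independent of $k$. Two applications of (7) give

$$c\big(\|\Delta_k\|^2+\|\Delta_{k+1}\|^2\big)\le2\sigma_k^2 .$$

The numbers $E_k$, $E_{k+1}$ and $E_\infty+R_k$ lie in $[E_{k+1},E_{k-1}]$, an interval of length $2\sigma_k^2$. As $\{\delta_k\}$ is bounded, both $Q(x^k)$ and $Q(x^{k+1})$ equal $E_\infty+R_k+O(\sigma_k^2)$.

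Now use Step 4, then (3) with $z=x^k$, and $\|y^k-x^k\|\le\|\Delta_k\|$:

$$Q(x^{k+1})\le Q(v^{k+1})\le Q(v^{k+1})+\frac\beta2\|v^{k+1}-y^k\|^2\le Q(x^k)+\frac1{2\eta}\|\Delta_k\|^2 .$$

Both ends of this chain equal $E_\infty+R_k+O(\sigma_k^2)$, so the two middle terms do too. This proves (11), and their difference gives $\|v^{k+1}-y^k\|=O(\sigma_k)$. The triangle inequality and the second part of (3) now give (10). ∎

**Theorem 3.1.** *Every cluster point $x^\star$ of $\{x^k\}$ is critical, and $Q(x^\star)=E_\infty$.*

*Proof.* Take a subsequence along which $x^k\to x^\star$. By Lemma 3.2, along it $y^k\to x^\star$, $v^{k+1}\to x^\star$ and $Q(v^{k+1})\to E_\infty$. Lower semicontinuity gives $Q(x^\star)\le E_\infty$, and (3) with $z=x^\star$ gives the reverse inequality. Since $\operatorname{dist}(0,\partial Q(v^{k+1}))\to0$, we obtain $0\in\partial Q(x^\star)$. ∎

**Theorem 3.2.** *If $Q$ has the KL property at a cluster point $x^\star$, then $\sum_k\|\Delta_k\|<\infty$ and $x^k\to x^\star$.*

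*Proof.* If some $R_k$ is zero, then (10) shows that the sequence is eventually constant. So assume that all $R_k$ are positive. With $\rho,\nu,\varphi$ as in Definition 2.1, define the concave function

$$\Phi(t)=2K\varphi(t/2)+2\sqrt{2Kt},\qquad\text{so that}\qquad\Phi'(t)=K\varphi'(t/2)+\sqrt{2K/t}.$$

Consider only indices so large that $(1+K)R_k<\nu$ and $K\sqrt{R_k}<\rho/2$. We claim that

$$\Phi'(R_k)\,\sigma_k\ge1\qquad\text{whenever }\|x^k-x^\star\|<\rho/2.\tag{12}$$

If $K\sigma_k^2\ge R_k/2$, the second term of $\Phi'$ already gives (12). Otherwise (11) and Theorem 3.1 give

$$R_k/2<Q(v^{k+1})-Q(x^\star)<\nu,$$

and (10) gives $\|v^{k+1}-x^\star\|<\rho$. So (2) applies at $v^{k+1}$. Since $\varphi'$ is nonincreasing, (2) and (10) yield $1\le\varphi'(R_k/2)K\sigma_k$. This proves the claim.

Multiply (12) by $\sigma_k$, and use (10) and the concavity of $\Phi$. For the same indices,

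$$\|\Delta_{k+1}\|\le K\sigma_k\le K\Phi'(R_k)(R_k-R_{k+1})\le K\big(\Phi(R_k)-\Phi(R_{k+1})\big).\tag{13}$$

As $x^\star$ is a cluster point, there is a large $k_0$ with $\|x^{k_0}-x^\star\|+K\Phi(R_{k_0})<\rho/2$. By (13), the quantity $\|x^k-x^\star\|+K\Phi(R_k)$ does not increase at any step that starts with it below $\rho/2$. It therefore stays below $\rho/2$, and the inequalities in (12) and (13) hold for all $k\ge k_0$.

Summing (13) proves finite length. The limit must be $x^\star$, and

$$\|x^k-x^\star\|\le K\Phi(R_k)\qquad(k\ge k_0).\tag{14}$$

∎

**Theorem 3.3.** *Suppose that $Q$ has the KL property with exponent $\theta\in(0,1]$ at a cluster point $x^\star$. Then $x^k\to x^\star$ and $0\in\partial Q(x^\star)$. With $G_k:=|Q(x^k)-Q(x^\star)|+\|\Delta_k\|^2$, the following hold.*

*(i) If $\theta=1$, then $Q(x^k)\le Q(x^\star)$ for all large $k$. If, as in [1], $H_\delta$ has exponent $1$ at $(x^\star,x^\star)$, then $x^k=x^\star$ for all large $k$.*

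*(ii) If $\theta\in[\frac12,1]$, there is $\kappa>0$ such that*

$$G_k=O(e^{-\kappa k}),\qquad\|x^k-x^\star\|=O(e^{-\kappa k/2}).$$

*(iii) If $\theta\in(0,\frac12)$, then*

$$G_k=O\big(k^{-1/(1-2\theta)}\big),\qquad\|x^k-x^\star\|=O\big(k^{-\theta/(1-2\theta)}\big).$$

*Proof.* Theorems 3.1 and 3.2 give convergence and criticality. We may again assume that all $R_k$ are positive.

Put $\vartheta=\min\{\theta,\frac12\}$. As $t\downarrow0$, we have $\Phi(t)=O(t^\vartheta)$ and $\Phi'(t)=O(t^{\vartheta-1})$. Hence Lemma 3.2, (14) and the square of (12) give, for some $\kappa>0$ and all large $k$,

$$G_k=O(R_k),\qquad\|x^k-x^\star\|=O(R_k^\vartheta),\qquad R_k-R_{k+1}\ge\kappa R_k^{2-2\vartheta}.$$

In case (ii), $R_{k+1}\le(1-\kappa)R_k\le e^{-\kappa}R_k$, and both bounds follow.

In case (iii), put $\alpha=1-2\theta$. Convexity of $t^{-\alpha}$ gives

$$R_{k+1}^{-\alpha}-R_k^{-\alpha}\ge\alpha R_k^{-\alpha-1}(R_k-R_{k+1})\ge\alpha\kappa .$$

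Thus $R_k=O(k^{-1/\alpha})$, and both bounds follow.

In case (i), let $k$ be large. If $Q(v^{k+1})>Q(x^\star)$, then (2) and (10) give $1\le CK\sigma_k$, which is false. Hence $Q(x^{k+1})\le Q(v^{k+1})\le Q(x^\star)$.

Finally, suppose that $H_\delta$ has exponent $1$ and that $x^k\ne x^\star$. Since $0\in\partial Q(x^\star)$, inequality (2) for $H_\delta$ at the point $(x^\star,x^k)$ gives $1\le2\sqrt2\,C\delta\|x^k-x^\star\|$. This too is false for large $k$. ∎

**Remark 3.2** (Comparison with [1, Theorem 3.6]). By Remark 2.1, the KL hypothesis of [1] implies ours. The Lyapunov gap estimated there is $O(G_k)$. The rates there are written in terms of sums

$$\sum_{j=k_0}^{k-1}\frac{\gamma\eta_{\mu^j}}{(\Re\zeta+1)(L\gamma\eta_{\mu^j}+1)+\zeta},$$

where $\Re$ is a positive constant. By (4) these sums lie between two positive multiples of $k-k_0$, so those rates are exactly (ii) and (iii).

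The last argument in the proof works with any nearby point in place of $x^k$. Thus $H_\delta$ never has exponent $1$ at a critical point $(x^\star,x^\star)$, which is why (i) also records what exponent $1$ for $Q$ gives.

The existence of a cluster point is implicit in [1] and is plainly necessary. It is automatic if $Q$ has bounded sublevel sets, because $Q(x^k)\le E_1$ for $k\ge1$.

**Remark 3.3** (Arbitrary extrapolation). A restart, similar to the one in [14], enforces (D) for every $\zeta\in[0,1)$. Keep a step if

$$Q(x^{k+1})+a\|\Delta_{k+1}\|^2\le Q(x^k)+\frac a2\|\Delta_k\|^2,$$

and otherwise recompute it with $y^k=x^k$. By (9) the recomputed step passes this test, so (D) holds with $\delta_k=c=a/2$. This subsection uses Step 1 only through $\|y^k-x^k\|\le\|\Delta_k\|$. Theorems 3.1–3.3 therefore hold for the restarted method.

## 4 A Periodic Example

We now show that (D) cannot be omitted. In $\mathbb R^2$, let $p=(40,7)$, $q=(60,2)$ and $S=\{0,\pm p,\pm q\}$. With $L=10^9$, set

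$$s(x)=\frac12\big(x_1^2+Lx_2^2\big),\qquad r(x)=\begin{cases}0,&x=0,\\10^6,&x\in S\setminus\{0\},\\10^{15},&x\notin S.\end{cases}$$

Take $N=M^{-1}$, $\eta=1/(2L)$, $\gamma=1/100$ and $\zeta=2/5$. These parameters are admissible in [1], because $2/5<99/199$.

The function $Q$ is nonnegative, lower semicontinuous, coercive and semialgebraic. For $z\in S$, the only points near $(z,z)$ at which $H_\delta<Q(z)+1$ have the form $(z,w)$. At such a point the gap is $\delta\|w-z\|^2$, and every subgradient has norm at least $2\delta\|w-z\|$. So $H_\delta$ has exponent $1/2$ at $(z,z)$ for every $\delta>0$.

**Theorem 4.1.** *Started at $x^0=(60,7)$, Algorithm 1 accepts some $\mu$ at every iteration and produces*

$$x^1,x^2,x^3,\ldots=q,\ 0,\ -p,\ -q,\ 0,\ p,\ q,\ 0,\ \ldots$$

*Proof.* We verify the five steps below. Since $(x^4,x^5)=-(x^1,x^2)$ and both $s$ and $r$ are even, the rest follows by symmetry. The last two columns are explained below.

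| $k$ | $x^k$ | $y^k$ | $x^{k+1}$ | Distance to $x^{k+1}$ | Distance to the rest of $S$ |
|---|---|---|---|---|---|
| 0 | $(60,7)$ | $(60,7)$ | $q$ | $<6$ | $>19$ |
| 1 | $q$ | $(60,0)$ | $0$ | | |
| 2 | $0$ | $(-24,-0.8)$ | $-p$ | $<18$ | $>23$ |
| 3 | $-p$ | $(-56,-9.8)$ | $-q$ | $<10$ | $>15$ |
| 4 | $-q$ | $(-68,0)$ | $0$ | | |

Write $y=y^k$. Then $d(\mu)=-(\alpha_1y_1,\alpha_2y_2)$, where

$$\alpha_1=\mu-1+(2-\mu)\eta\in(0,1],\qquad\alpha_2=\mu/2\in[\tfrac12,1].$$

Each candidate minimizes $2t\,r(z)+\|z-w\|^2$, where $(t,w)$ is either $(\gamma\eta_\mu,\,y+\gamma d(\mu))$ or $(\eta,\,y+d(1))$. In both cases $\|w\|\le68$. Also $t\ge\gamma\eta$, so $2t\cdot10^{15}\ge10^4>68^2$. Every point outside $S$ is therefore worse than $z=0$, and all candidates lie in $S$.

*Steps $k=1,4$.* Here $y_2=0$, so $g_\mu=g=y$ and $\eta_\mu=\alpha_1$. The first trial value is $\mu=2$, or $\mu=3/2$ if $\mathbb N$ starts at $1$. In either case $\eta_\mu\in[\frac12,1]$, so $2\gamma\eta_\mu\cdot10^6\ge10^4>68^2$ and the dogleg candidate is $0$.

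The second test in (5) holds with equality. The first holds because

$$m_\mu(0;y)=\tfrac12(1/\eta_\mu-1)y_1^2\ge0=s(0).$$

As $0$ minimizes $Q$, we get $x^{k+1}=0$.

*Steps $k=0,2,3$.* Here $\|y\|^2\le901y_2^2$. For every $\mu\in[1,2]$,

$$\eta_\mu=\frac{\|d(\mu)\|^2}{\alpha_1y_1^2+\alpha_2Ly_2^2}\le\frac{1802}{L}.$$

Hence $0\le2t\,r<1$ on $S$ for both kinds of candidate. Moreover $w=(\omega_1y_1,\omega_2y_2)$ with $\omega_1\in[0.99,1]$ and $\omega_2\in[\frac12,1]$. The last two columns of the table bound the distances from any such $w$. The squared bounds differ by more than $1$. So the PG candidate, and the dogleg candidate for every $\mu$, equal the listed point $x^{k+1}$.

It remains to check that some $\mu$ is accepted in these three steps. The vector $e=g_\mu-g$ is orthogonal to $-d(\mu)=(\mu-1)y+(2-\mu)\eta g$, and $\langle e,g\rangle=-\|e\|^2$. Therefore

$$(\mu-1)\langle e,y\rangle=(2-\mu)\eta\|e\|^2\ge0.$$

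In the three steps, $x^k-y$ equals $0$, $-y$ and $-\frac27y$ respectively. So the second test holds for every $\mu\in(1,2]$. As $\mu\downarrow1$,

$$m_\mu(x^{k+1};y)-s(x^{k+1})\longrightarrow\frac12\|x^{k+1}-y\|^2_{I/\eta-M}>0 .$$

So the first test holds after finitely many trials. ∎

This sequence is bounded, its step ratios are bounded, and the KL hypothesis holds at all its cluster points. Yet it does not converge, and $\|\Delta_k\|\not\to0$. It contradicts [1, Lemma 3.7], and it contradicts [1, Theorems 3.4 and 3.6] unless $\mathbf H_1$ is taken as a hypothesis.

The proof of that lemma replaces $1/\eta_{\mu^{k+1}}$ by $1/\eta_{\mu^k}$ in an upper bound, which is valid only if the step size does not decrease. In the example the step size falls from at least $1/2$ to less than $2\cdot10^{-6}$ in one iteration.

## 5 Conclusion

Once sufficient decrease holds, the convergence theory of PDOME follows from the comparison $Q(x^{k+1})\le Q(v^{k+1})$ with the PG point. This comparison leads to inequality (12), which gives finite length and the rates with no assumption on step ratios or gradient mismatches. Sufficient decrease is guaranteed by (8) or by a restart, but not by the original bound on $\zeta$. We have not determined whether (8) is sharp, or whether the original range suffices for particular penalties such as $\ell_0$ and $\ell_{1/2}$.
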